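\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\thetaMM}{\hat\theta_{\mathrm{MM}}}
\newcommand{\thetaNR}{\hat\theta_{\mathrm{NR}}}
\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of Asymptotic Efficiency for
Known-Sensor Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mattila, Rojas, Krishnamurthy and Wahlberg showed that moment matching and one
Newton-Raphson step give an asymptotically efficient estimate of the transition
matrix of a finite hidden Markov model whose sensor is known. Their proof rests
on the general limit theory for the score and Hessian of such models. We give a
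short, self-contained proof that needs none of this theory. The likelihood is a
polynomial in the transition matrix, and a one-line inequality keeps its complex
zeros a fixed distance from the true matrix. Convergence of the Hessian and
normality of the score then follow from Taylor's formula and a variance bound.
We also prove that the Fisher information is nonsingular, which the original
argument takes for granted.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} likelihood of a \emph{hidden Markov model} (HMM) is in
general not concave, and every evaluation of it costs a pass over the data. For
a finite HMM with known observation probabilities, Mattila \emph{et al.}\
\cite{mrkw} showed that it need not be maximized. They fit the frequencies of
consecutive pairs of observations by a convex program, and correct the fit by one
Newton-Raphson step. Their main result, \cite[Theorem 1]{mrkw}, says that the
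outcome is asymptotically normal, with the inverse Fisher information as its
covariance.

Most of the written proof in \cite{mrkw} concerns the moment fit. It combines a
Markov chain central limit theorem with a perturbation theorem for quadratic
programs. The harder part, a central limit theorem for the score and a law of
large numbers for the Hessian, is quoted from
\cite[Theorems 12.5.5 and 12.5.6]{cmr}. Those results are obtained by showing
that the hidden chain forgets its past conditionally on the data, and then
approximating the increments of the score and of the Hessian by stationary
sequences.

The idea of this letter is to replace that machinery by one deterministic fact.
The likelihood of $N+1$ observations is a polynomial of degree $N$ in the
transition matrix, and it has no zeros in a complex neighbourhood of the true
matrix that depends neither on $N$ nor on the data. Factoring the polynomial
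shows that the derivatives of the log-likelihood are $O(N)$. After this, the
Hessian can be replaced by a second difference of log-likelihoods, and the moment
generating function of the score can be read off from the fact that likelihood
ratios have mean one.

In summary, this letter provides:
\begin{itemize}
\item a complete proof of \cite[Theorem 1]{mrkw} that uses no filter stability,
    stationary approximation, martingale, ergodic theorem or quoted central
    limit theorem;
\item a treatment of the moment fit by the triangle inequality, with no
    perturbation theory;
\item a proof that the Fisher information exists and is positive definite under
    the same assumptions.
\end{itemize}

After a discussion of earlier work, Section~\ref{sec:prelim} fixes the model and
Section~\ref{sec:alg} recalls the estimator. Section~\ref{sec:analysis} states
the results and outlines the proofs, which the two appendices give in full.

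\subsection*{Related Work}

Likelihood asymptotics for finite HMMs begin with Baum and Petrie \cite{bp}.
Local asymptotic normality and efficient estimation for general observations are
due to Bickel and Ritov \cite{br}. Normality of the maximum likelihood estimator
has been proved by stationary approximation \cite{brr98,dmr,cmr}, and another
route is the geometric ergodicity of a chain extended by the filter and its
derivative \cite{lm}. Han \cite{han} derives limit theorems for derivatives of
every order from mixing and forgetting estimates. These works cover more models
than ours. We make essential use of the finite state space and of the
polynomial form of the likelihood.

The closest precedents for our derivative bound are \cite{brr02}, which bounds
the derivatives of HMM log-likelihoods through explicit expressions for them,
and the analyticity results \cite{hm,hmp,tadic}, which extend the filter to
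complex parameters. The cone in Lemma~\ref{lem:zero}, and its invariance under
complex perturbations of positive matrices, come from Rugh's complex
Perron-Frobenius theory \cite{rugh}; see also \cite{dubois}. We need only the
invariance, which we verify directly, and no contraction estimate. Controlling
the logarithm of a polynomial by locating its zeros is the method of Yang and Lee
\cite{yl}; see also \cite{barvinok}.

One-step estimation, and the principle that a nearly quadratic log-likelihood
with a deterministic Hessian forces a normal score, belong to Le Cam's theory
\cite{ly}; see also \cite{sweeting,geyer}. Cutting the likelihood into blocks is
a standard form of the subadditivity used in \cite{leroux}. A criterion for
nonsingular Fisher information is given in \cite{douc}. Moss and Rousseau
\cite{mr} deduce nonsingularity for multinomial HMMs from the existence of
sufficiently accurate estimators and a local minimax bound. We use the same
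idea, with a two-point bound in the style of \cite{cr}. A related moment fit
appears in \cite{knw}. Our contribution is to combine these ingredients so that
the usual limit theory for HMMs becomes unnecessary.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of
a matrix, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\ones$ for a column of ones.
Matrix inequalities are entrywise, and \emph{stochastic} means row-stochastic.
The symbols $\to_p$, $\to_d$, $\mathcal O_p$ and $o_p$ have their usual meanings.
The letter $C$ denotes a finite constant that may change from line to line, and
never depends on $N$ or on the data.

Besides Markov's inequality and Slutsky's lemma, we quote one result from
probability. This is the continuity theorem for moment generating functions
\cite{curtiss}, in the vector form given by the Cram\'er-Wold device: \emph{if
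$W_N$ and $W$ are random vectors in $\mathbb R^d$ and
$\E e^{h^TW_N}\to\E e^{h^TW}<\infty$ for every $h\in\mathbb R^d$, then
$W_N\to_d W$.}

\subsection{Problem Formulation}

Let $x_0,x_1,\dots$ be a Markov chain on $\{1,\dots,X\}$ with transition matrix
$P$ and an arbitrary initial law $\pi_0$. Given the chain, the observations
$y_k\in\mathcal Y=\{1,\dots,Y\}$ are independent, and the law of $y_k$ is row
$x_k$ of a stochastic $X\times Y$ matrix $B$.

\begin{problem}
With $\pi_0$ and $B$ known, estimate the true transition matrix $P^*$ from
$y_0,\dots,y_N$.
\end{problem}

The transition matrix is parametrized as $P(\theta)$, $\theta\in\mathbb R^d$,
with $P^*=P(\theta^*)$. We write $\phi$ for the map that returns the parameter of
a matrix. Expectation under $\theta$ is $\E_\theta$. The symbol $\E$ and all
stochastic limits refer to $\theta^*$.

Let $D_y$ be the diagonal matrix formed from column $y$ of $B$. Summing over the
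hidden paths gives the log-likelihood $l_N(\theta)=\log L_N(P(\theta))$, where
\begin{equation}
    L_N(P)=\pi_0^TD_{y_0}PD_{y_1}\cdots PD_{y_N}\ones .
    \label{eq:L}
\end{equation}
The normalized score and observed information are
\[
    S_N=N^{-1/2}\,\nabla l_N(\theta^*),\qquad
    J_N(\theta)=-N^{-1}\nabla^2l_N(\theta),
\]
and the Fisher information is
\begin{equation}
    I_F=I_F(\theta^*)=\lim_{N\to\infty}\E\big[S_NS_N^T\big].
    \label{eq:fisher}
\end{equation}
We will show that this limit exists and is also the limit in probability of
$J_N(\theta^*)$, so that it is the matrix used in \cite{mrkw}.

Finally, if $\pi(\theta)$ is the stationary law of $P(\theta)$, then the
stationary law of a pair $(y_k,y_{k+1})$ is the matrix
\[
    M(\theta)=B^T\diag(\pi(\theta))P(\theta)B .
\]
We abbreviate $\pi^*=\pi(\theta^*)$ and $M^*=M(\theta^*)$.

\section{The Two-Step Algorithm}
\label{sec:alg}

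This section recalls the estimator of \cite{mrkw}. It uses a given polytope $\Pi$
of strictly positive vectors as a prior bound on $\pi^*$.

\subsection*{Step 1. Method of Moments Estimate}

Let $[\hat M]_{ij}$ be the fraction of the times $k=0,\dots,N-1$ at which
$(y_k,y_{k+1})=(i,j)$. Let $\hat A$ solve
\begin{equation}
\begin{aligned}
    \min_A\quad &\|\hat M-B^TAB\|^2\\
    \text{s.t.}\quad &A\ge0,\quad \ones^TA\ones=1,\\
                     &A\ones\in\Pi,\quad A\ones=A^T\ones .
\end{aligned}
\label{eq:mom}
\end{equation}
Put $\hat P=\diag(\hat A\ones)^{-1}\hat A$, which is stochastic, and
$\thetaMM=\phi(\hat P)$.

\subsection*{Step 2. Newton-Raphson Correction}

The final estimate is
\begin{equation}
    \thetaNR=\thetaMM-\big[\nabla^2l_N(\thetaMM)\big]^{-1}\nabla l_N(\thetaMM).
    \label{eq:nr}
\end{equation}
Where either estimate is undefined, it may be given any value. The proofs show
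that this event has probability tending to zero.

\section{Analysis}
\label{sec:analysis}

We work under the hypotheses of \cite{mrkw}, with the implicit ones written out.

\begin{assumption}
\label{as:model}
We have $P^*>0$, $B>0$, $\operatorname{rank}B=X$ and $\pi^*\in\Pi$.
\end{assumption}

\begin{assumption}
\label{as:param}
In a neighbourhood of $\theta^*$, the matrix $P(\theta)$ is stochastic and twice
continuously differentiable, and $\phi(P(\theta))=\theta$. The map $\phi$ is
defined on the stochastic matrices near $P^*$ and is differentiable at $P^*$.
\end{assumption}

The first is \cite[Assumption 1]{mrkw}, where full rank means rank $X$ (see the
proof of Lemma 7 there). The second is the regularity that \cite{mrkw} needs for
the delta method and for the theorems it quotes from \cite{cmr}. It holds, for
example, if $\theta$ lists the first $X-1$ columns of $P$, or the row-wise
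logits.

Assumption~\ref{as:param} gives
\begin{equation}
    \|\phi(P)-\theta^*\|\le C\|P-P^*\|
    \label{eq:phi}
\end{equation}
for stochastic $P$ near $P^*$. We fix $\varepsilon\in(0,1)$ and a closed ball $U$
centred at $\theta^*$, inside the neighbourhood of Assumption~\ref{as:param}. We
take them so small that, for all $\theta\in U$, the matrix $P(\theta)$ satisfies
\eqref{eq:phi} and has entries at least $\varepsilon$.

The first result collects what is needed about the moments.

\begin{lemma}
\label{lem:mom}
There is a constant $C$ such that, for all $\theta\in U$ and $N\ge1$,
\begin{align}
    \E_\theta\|\hat M-M(\theta)\|^2&\le C/N,\label{eq:mse}\\
    \|\theta-\theta^*\|&\le C\|M(\theta)-M^*\|.\label{eq:ident}
\end{align}
Moreover, $\thetaMM=\theta^*+\mathcal O_p(N^{-1/2})$.
\end{lemma}

\begin{proof}[Proof (outline)]
There are three observations:
\begin{enumerate}
\item correlations in the hidden chain decay geometrically;
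\item since $B$ has a right inverse, the error in a transition matrix is at most
    a constant times the error in its pair law;
\item $\hat A$ fits $\hat M$ at least as well as the truth does.
\end{enumerate}
Appendix~\ref{app:mom} gives the complete proof.
\end{proof}

We can now state the main result. It is \cite[Theorem 1]{mrkw}, together with
the existence and invertibility of $I_F$.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:model} and \ref{as:param}, the limit \eqref{eq:fisher}
exists and is positive definite, and
\[
    \sqrt N(\thetaNR-\theta^*)\to_d\mathcal N\big(0,I_F^{-1}(\theta^*)\big).
\]
\end{theorem}

\begin{proof}[Proof (outline)]
The steps are as follows:
\begin{enumerate}
\item $L_N$ has no complex zeros near $P^*$, so the functions $J_N$ are
    uniformly bounded and equicontinuous;
\item $l_N(\theta)/N$ is nearly an average over blocks and so converges, and
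    second differences pass this on to $J_N(\theta^*)$;
\item likelihood ratios have mean one, which gives
    $\E e^{h^TS_N}\to e^{h^TI_Fh/2}$;
\item a null direction of $I_F$ would contradict
    \eqref{eq:mse}--\eqref{eq:ident};
\item the Newton-Raphson step cancels the error of $\thetaMM$.
\end{enumerate}
Appendix~\ref{app:main} gives the complete proof.
\end{proof}

\section{Conclusion}

The efficiency of the two-step estimator of \cite{mrkw} follows from two
elementary properties of a positive transition matrix. Its chain has
geometrically decaying correlations, and its small complex perturbations never
make the likelihood vanish. The second property gives enough smoothness to
obtain the limits of the score and the Hessian from the limit of the
log-likelihood itself. The argument applies unchanged when the Newton-Raphson
step starts from any other $\sqrt N$-consistent estimate.

\appendices

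\section{Proof of Lemma~\ref{lem:mom}}
\label{app:mom}

We start with a standard variance bound, proved by Doeblin's argument.

\begin{lemma}
\label{lem:var}
Let $f:\mathcal Y^m\to\mathbb R$, let $\mu_\theta(f)$ be its stationary mean
under $\theta$, and put $f_k=f(y_k,\dots,y_{k+m-1})-\mu_\theta(f)$. There is a
constant $C_f$ such that, for every $\theta\in U$ and every finite set $K$ of
times,
\[
    \E_\theta\Big(\sum_{k\in K}f_k\Big)^2\le C_f\,|K| .
\]
\end{lemma}

\begin{proof}
Put $P=P(\theta)$ and $\rho=1-\varepsilon$. The matrix
$P-\varepsilon\ones\ones^T$ is nonnegative with row sums at most $\rho$, so
$\|P^Tu\|_1\le\rho\|u\|_1$ whenever $\ones^Tu=0$. Let $k\ge j+m$. Given the
states and observations up to time $j+m-1$, the law of $x_k$ is therefore within
$2\rho^{k-j-m+1}$ of $\pi(\theta)$ in $\ell^1$. Hence
$|\E_\theta[f_jf_k]|\le C\rho^{k-j}$, where $C$ depends only on $f$, $m$ and
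$\varepsilon$. Such a bound also holds for $0\le k-j<m$, since $f$ is bounded.
Now sum over $j,k\in K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Lemma~\ref{lem:var}, applied to the indicator of each pair of symbols, gives
\eqref{eq:mse}.

Put $A^*=\diag(\pi^*)P^*$. Let $A=\diag(\pi)P$, where $P$ is stochastic and $\pi$
is any vector, and put $\Delta=A-A^*$. Then $\Delta\ones=\pi-\pi^*$. If $R$ is a
right inverse of $B$, we have
\begin{align*}
    \diag(\pi^*)(P-P^*)&=\Delta-\diag(\Delta\ones)P,\\
    \Delta&=R^T(B^TAB-M^*)R .
\end{align*}
Since $\pi^*>0$, it follows that
\begin{equation}
    \|P-P^*\|\le C\|B^TAB-M^*\|.
    \label{eq:inv}
\end{equation}
Taking $(\pi,P)=(\pi(\theta),P(\theta))$ and using \eqref{eq:phi} gives
\eqref{eq:ident}.

The matrix $A^*$ is feasible in \eqref{eq:mom}, because
$A^*\ones=(A^*)^T\ones=\pi^*\in\Pi$. So the optimality of $\hat A$ gives
\begin{align*}
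    \|B^T\hat AB-M^*\|&\le\|B^T\hat AB-\hat M\|+\|\hat M-M^*\|\\
    &\le2\|\hat M-M^*\|,
\end{align*}
which is $\mathcal O_p(N^{-1/2})$ by \eqref{eq:mse}. Apply \eqref{eq:inv} with
$(\pi,P)=(\hat A\ones,\hat P)$, and then \eqref{eq:phi}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Zeros and derivatives of the likelihood}

Formula \eqref{eq:L} defines $L_N$ as a polynomial of degree $N$ on all complex
$X\times X$ matrices. Let $\mathcal P=[\varepsilon,1]^{X\times X}$ and
$r=\varepsilon^2/(4X)$.

\begin{lemma}
\label{lem:zero}
If $P\in\mathcal P$ and the complex matrix $Z$ satisfies $|Z_{ij}-P_{ij}|\le r$
for all $i,j$, then $L_N(Z)\ne0$.
\end{lemma}

\begin{proof}
Consider the cone
\[
    \mathcal C=\{v\in\mathbb C^X:\ \Re(v_i\bar v_j)>0\text{ for all }i,j\}.
\]
It contains $\ones$, and each $D_y$ preserves it because $B>0$. The matrix $Z$
preserves it too. Indeed,
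$|Z_{ki}\bar Z_{lj}-P_{ki}P_{lj}|\le2r+r^2\le3r$, so for $v\in\mathcal C$ and
$w=Zv$,
\begin{align*}
    \Re(w_k\bar w_l)
    &\ge\sum_{i,j}P_{ki}P_{lj}\Re(v_i\bar v_j)-3r\|v\|_1^2\\
    &\ge(\varepsilon^2-3rX)\|v\|^2>0 .
\end{align*}
Here we kept only the terms $i=j$ and used $\|v\|_1^2\le X\|v\|^2$. By
\eqref{eq:L}, then, $L_N(Z)=\pi_0^Tv$ for some $v\in\mathcal C$. This number is
nonzero, since $\Re(\bar v_1\,\pi_0^Tv)>0$.
\end{proof}

\begin{lemma}
\label{lem:smooth}
There are a constant $C$ and a nondecreasing function $\omega$ with
$\lim_{t\downarrow0}\omega(t)=0$, both independent of $N$ and of the data, such
that for all $\theta\in U$,
\[
    \|J_N(\theta)\|\le C,\quad
    \|J_N(\theta)-J_N(\theta^*)\|\le\omega(\|\theta-\theta^*\|).
\]
\end{lemma}

\begin{proof}
Let $F_N=N^{-1}\log L_N$ on the positive matrices. Take $P\in\mathcal P$ and a
matrix $V$ with entries in $[-1,1]$. By Lemma~\ref{lem:zero},
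\[
    L_N(P+tV)=L_N(P)\prod_j(1-t/z_j),
\]
with at most $N$ roots $z_j$, all of modulus greater than $r$. Hence, for
$k\ge1$,
\[
    \bigg|\frac{d^k}{dt^k}F_N(P+tV)\Big|_{t=0}\bigg|
    =\frac{(k-1)!}{N}\Big|\sum_jz_j^{-k}\Big|\le\frac{(k-1)!}{r^k}.
\]
By polarization, the derivatives $F_N'$, $F_N''$ and $F_N'''$ are bounded on the
convex set $\mathcal P$, uniformly in $N$ and the data. So $F_N'$ and $F_N''$ are
also uniformly Lipschitz there. With $P=P(\theta)$, the chain rule gives
\[
    -[J_N(\theta)]_{ab}
    =F_N''(P)[\partial_aP,\partial_bP]+F_N'(P)[\partial_a\partial_bP].
\]
Both claims follow, because $P(\theta)$ and its first two derivatives are
continuous on the compact set $U$.
\end{proof}

\subsection{Convergence of the Hessian}

\begin{lemma}
\label{lem:hess}
The limit \eqref{eq:fisher} exists, and $J_N(\theta^*)\to I_F$ in $L^2$.
\end{lemma}

\begin{proof}
Say that a sequence of random variables \emph{settles} if it converges in $L^2$
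to a constant. Linear combinations of such sequences settle. A sequence $\xi_N$
also settles if, for every $\delta>0$, it is eventually within $\delta$ in $L^2$
of a sequence that settles. Indeed, the limits $c_\delta$ of the approximating
sequences satisfy $|c_\delta-c_{\delta'}|\le\delta+\delta'$. They therefore tend
to some $c$ as $\delta\to0$, and $\limsup_N\|\xi_N-c\|_{L^2}\le2\delta$ for every
$\delta$.

We first show that $l_N(\theta)/N$ settles for each $\theta\in U$. Put
$P=P(\theta)$, fix $m\ge1$, and let $n=\lfloor N/m\rfloor$. In \eqref{eq:L},
replace the factor $P$ in front of each of
$D_{y_1},D_{y_{m+1}},D_{y_{2m+1}},\dots$ by $\ones\ones^T$. There are at most
$n+1$ replacements. Each changes the logarithm by at most $\log(1/\varepsilon)$,
because $\varepsilon\ones\ones^T\le P\le\ones\ones^T$ and all factors are
nonnegative. The product now splits into positive scalars: one for $y_0$, one for
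each of $n$ blocks of length $m$, and possibly one for a shorter last block. With
\[
    g(w_1,\dots,w_m)=\log\big(\ones^TD_{w_1}PD_{w_2}\cdots PD_{w_m}\ones\big),
\]
we obtain
\[
    \Big|l_N(\theta)-\sum_{j=0}^{n-1}g(y_{jm+1},\dots,y_{jm+m})\Big|
    \le\frac Nm\log\frac1\varepsilon+C_m,
\]
where $C_m$ does not depend on $N$ or the data. By Lemma~\ref{lem:var}, the sum
divided by $N$ tends to $\mu_{\theta^*}(g)/m$ in $L^2$. Since $m$ is arbitrary,
$l_N(\theta)/N$ settles.

Now let $h$ be a unit vector and let $t>0$ be small. The sequence
\[
    \frac{2l_N(\theta^*)-l_N(\theta^*+th)-l_N(\theta^*-th)}{Nt^2}
\]
settles. By Taylor's formula and Lemma~\ref{lem:smooth}, it is within $\omega(t)$
of $h^TJ_N(\theta^*)h$. Since $t$ is arbitrary, $h^TJ_N(\theta^*)h$ settles. By
polarization, so does every entry of $J_N(\theta^*)$.

Finally, $e^{l_N(\theta)}$ sums to one over the finitely many observation
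sequences. Differentiating this identity twice gives
$\E[S_NS_N^T]=\E J_N(\theta^*)$. Hence \eqref{eq:fisher} exists and equals the
limit of $J_N(\theta^*)$.
\end{proof}

\subsection{Asymptotic normality of the score}

For fixed $h\in\mathbb R^d$ and all large $N$, put
\[
    \Lambda_N(h)=l_N(\theta^*+h/\sqrt N)-l_N(\theta^*).
\]
All observation sequences have positive probability, so the likelihood ratio
satisfies $\E e^{\Lambda_N(h)}=1$.

\begin{lemma}
\label{lem:score}
We have $S_N\to_d\mathcal N(0,I_F)$. Also,
$\E e^{2\Lambda_N(h)}\to e^{h^TI_Fh}$ for every $h$.
\end{lemma}

\begin{proof}
By Taylor's formula and Lemmas \ref{lem:smooth} and \ref{lem:hess},
$\Lambda_N(h)=h^TS_N-q_N(h)$, where
\[
    |q_N(h)|\le C\|h\|^2,\qquad q_N(h)\to_p\tfrac12h^TI_Fh .
\]
Since $\E e^{\Lambda_N(h)}=1$, we get $\E e^{h^TS_N}\le e^{C\|h\|^2}$ for every
$h$ and all large $N$. So if $\xi_N$ is uniformly bounded and tends in
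probability to a constant $c$, the Cauchy-Schwarz inequality gives
\begin{multline}
    \big|\E e^{h^TS_N-\xi_N}-e^{-c}\,\E e^{h^TS_N}\big|\\
    \le\big(\E e^{2h^TS_N}\big)^{1/2}\,\|e^{-\xi_N}-e^{-c}\|_{L^2}\to0 .
    \label{eq:swap}
\end{multline}
For $\xi_N=q_N(h)$ the first expectation equals one, and therefore
\[
    \E e^{h^TS_N}\to e^{h^TI_Fh/2}\quad\text{for every }h .
\]
The matrix $I_F$ is positive semidefinite by \eqref{eq:fisher}, so the continuity
theorem gives the first claim. For the second, apply \eqref{eq:swap} to the
vector $2h$ with $\xi_N=2q_N(h)$. This gives
$\E e^{2\Lambda_N(h)}\to e^{-h^TI_Fh}\,e^{2h^TI_Fh}$.
\end{proof}

\subsection{Nonsingularity of the Fisher information}

\begin{lemma}
\label{lem:pos}
The matrix $I_F$ is positive definite.
\end{lemma}

\begin{proof}
Fix $h$ and let $\theta_N=\theta^*+h/\sqrt N$. Insert $\hat M$ in
$\|M(\theta_N)-M^*\|$ by the triangle inequality, and take expectations under
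$\theta_N$:
\begin{align*}
    \|M(\theta_N)-M^*\|\le{}&\E_{\theta_N}\|M(\theta_N)-\hat M\|\\
    &+\E\big[e^{\Lambda_N(h)}\|\hat M-M^*\|\big].
\end{align*}
Bound the left side from below by \eqref{eq:ident}, and the right side from above
by the Cauchy-Schwarz inequality and \eqref{eq:mse}. Multiplying by $\sqrt N$ and
using Lemma~\ref{lem:score}, we get
\[
    \|h\|\le C\Big(1+\big(\E e^{2\Lambda_N(h)}\big)^{1/2}\Big)
    \to C\big(1+e^{h^TI_Fh/2}\big),
\]
with $C$ independent of $h$. If $h^TI_Fh=0$ for some $h\ne0$, a large multiple of
$h$ violates this inequality.
\end{proof}

\subsection{The Newton-Raphson step}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas \ref{lem:hess} and \ref{lem:pos} give the claims about $I_F$. By
Lemma~\ref{lem:mom}, $u_N=\sqrt N(\thetaMM-\theta^*)$ is $\mathcal O_p(1)$. In
particular, $\thetaMM\in U$ with probability tending to one. On that event, put
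\[
    \hat J=J_N(\thetaMM),\qquad
    \tilde J=\int_0^1J_N\big(\theta^*+tu_N/\sqrt N\big)\,dt .
\]
By Lemma~\ref{lem:smooth}, both matrices are within
$\omega(\|\thetaMM-\theta^*\|)$ of $J_N(\theta^*)$, so both tend to $I_F$ in
probability. Thus $\hat J$ is positive definite with probability tending to one.
Since $N^{-1/2}\nabla l_N(\thetaMM)=S_N-\tilde Ju_N$, equation \eqref{eq:nr}
becomes
\begin{align*}
    \sqrt N(\thetaNR-\theta^*)
    &=\hat J^{-1}S_N+\hat J^{-1}(\hat J-\tilde J)u_N\\
    &=I_F^{-1}S_N+o_p(1).
\end{align*}
By Lemma~\ref{lem:score} and Slutsky's lemma, this converges in distribution to
$\mathcal N(0,I_F^{-1})$.
\end{proof}

A footnote in \cite{mrkw} allows the step \eqref{eq:nr} to be computed as a
quadratic program constrained to the valid parameters. The theorem covers this
variant too. With probability tending to one, $\hat J$ is positive definite and
$\thetaNR\in U$, and then the constrained and unconstrained steps coincide.

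\end{document}
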